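\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\half}{\tfrac12}

\title{\textsc{On Dykstra's algorithm: setbacks, stalling,\\ and the exponent $4/3$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dykstra's algorithm converges to the nearest point in the nonempty intersection of two closed convex subsets of a Hilbert space, but its error may increase along the way.

We determine how large these setbacks can be when the first set is a line. In the plane there are none. From dimension three on, a nonincreasing positive sequence $(\delta_k)$ bounds successive setbacks of some instance from below if and only if $\sum_k\delta_k^{4/3}<\infty$. Our examples stall infinitely often and include orbits of infinite length. Necessity comes from an estimate valid for any two intersecting closed convex sets: the squared distances from the starting point to the iterates in the second set have finite $4/3$-variation. This exponent is optimal.
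\end{abstract}

\section{Introduction}

Throughout,
\begin{equation}
\boxed{\text{$A,B$ are closed convex sets in a real Hilbert space $X$, and $A\cap B\neq\varnothing$.}}
\end{equation}
We fix $z\in X$ and write
\begin{equation}
\boxed{\bar z:=P_{A\cap B}z\quad\text{and}\quad d:=\|z-\bar z\|.}
\end{equation}
Starting from $b_0=z$ and $p_0=q_0=0$, \emph{Dykstra's algorithm} computes, for $n\geq1$,
\begin{equation}\label{e:dyk}
\begin{aligned}
a_n&=P_A(b_{n-1}+p_{n-1}),&\qquad p_n&=b_{n-1}+p_{n-1}-a_n,\\
b_n&=P_B(a_n+q_{n-1}),& q_n&=a_n+q_{n-1}-b_n.
\end{aligned}
\end{equation}

\begin{fact}\label{f:BD}{\rm\bf (Boyle--Dykstra)} (See \cite{BD}.)
We have $a_n\to\bar z$ and $b_n\to\bar z$ in norm.
\end{fact}

Omitting the corrections gives the \emph{method of alternating projections (MAP)}: $c_0=z$, $c_{2n-1}=P_Ac_{2n-2}$, $c_{2n}=P_Bc_{2n-1}$. Its distance to any point of $A\cap B$ never increases, and it has the following further property.

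\begin{fact}\label{f:MAP}{\rm\bf (B\"ohm--Daniilidis)} (See \cite[Section~2 and Theorem~4.2]{BoDa}.)
If $X$ is finite-dimensional, then $\sum_n\|c_{n+2}-c_n\|<\infty$.
\end{fact}

Bauschke, Burachik, Herman, and Kaya \cite{BBHK} compared the two methods for a line $A$ and a square $B$ in $\RR^2$. Call a run of $\ell\geq2$ equal consecutive terms of $(b_n)$ a \emph{stall} of length $\ell$. In their setting, Dykstra's algorithm may begin with an arbitrarily long stall, but afterwards it advances steadily, as MAP does. Vestini and Kempf \cite{VK} later showed how to skip stalls for halfspaces, and they point to the lack of monotonicity of the error as a remaining obstacle.

To measure this, let $(\delta_k)_{k\geq1}$ be a sequence of positive numbers. We say that the algorithm \emph{suffers the setbacks} $(\delta_k)$ if there are indices $m_1<n_1<m_2<n_2<\cdots$ with
\begin{equation}\label{e:setback}
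(\forall k\geq1)\quad \|a_{n_k}-\bar z\|\geq\|a_{m_k}-\bar z\|+\delta_k.
\end{equation}

\emph{Our aim is to find out how much of the steady progress seen in \cite{BBHK} survives for a line $A$ and an arbitrary closed convex set $B$. We prove that (1) in the plane there are no setbacks; (2) in every Hilbert space the setbacks satisfy $\sum_k\delta_k^{4/3}<\infty$; and (3) every nonincreasing sequence with this property occurs in $\RR^3$, with ever longer stalls before and after the setbacks.}

Item (2) follows from a variation inequality that needs no assumption on the shape of either set. Earlier quantitative work gives rates of convergence for structured sets \cite{DH,WP} and rates of metastability in general \cite{Pinto}. We know of no earlier appearance of the exponent $4/3$ in this context. The closest examples known to us are the Tikhonov paths of infinite length of Bolte and Pauwels \cite{BP}, who build on work of Torralba, and an example of Bauschke and Tung \cite[Example~5.5]{BT}. In the latter, the steps of MAP \emph{between} a line and a convex set are not summable to any power below $2$. We study the motion \emph{along} the line, which for MAP is monotone (Remark~\ref{r:MAP}).

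Section~\ref{s:var} proves the variation inequality. Section~\ref{s:aux} carries out the construction in $\RR^3$, and Section~\ref{s:main} contains the results for a line. Section~\ref{s:conc} shows that (2) fails for a plane and lists some questions.

For $\gamma\geq1$, the \emph{$\gamma$-variation} of a sequence $(x_n)_{n\geq1}$ is the seminorm
\[
V_\gamma(x_n):=\sup_{n_1<n_2<\cdots}\Big(\sum_i\|x_{n_{i+1}}-x_{n_i}\|^\gamma\Big)^{1/\gamma}.
\]
Thus $V_1$ is the length. For standard properties of projections we refer to \cite{BC}.

\section{A variation inequality for Dykstra's algorithm}\label{s:var}

For $n\geq1$, put
\begin{gather*}
u_n:=b_{n-1}-a_n=p_n-p_{n-1},\qquad v_n:=b_n-a_n,\qquad \rho_n:=\|v_n\|,\\
f_n:=\half\|b_n-z\|^2,\qquad g_n:=f_n+\scal{p_n}{v_n},
\end{gather*}
and let $\rho_0:=d$ and $g_0:=0$. Note that $v_n-u_n=b_n-b_{n-1}$. The number $g_n$ is the dual objective value. The next lemma and Lemma~\ref{l:basic}(i) express the known fact that the algorithm is a dual ascent method \cite{GM}.

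\begin{lemma}\label{l:dual}
Let $n\geq1$, $a\in A$, and $b\in B$. Then
\[
g_n+\half\|b-b_n\|^2\leq\half\|b-z\|^2+\scal{p_n}{b-a}.
\]
\end{lemma}
\begin{proof}
By \eqref{e:dyk}, $z=b_n+p_n+q_n$. Hence the right side minus the left side equals $\scal{p_n}{a_n-a}+\scal{q_n}{b_n-b}$. Both terms are nonnegative, since $p_n$ is normal to $A$ at $a_n$ and $q_n$ is normal to $B$ at $b_n$.
\end{proof}

\begin{lemma}\label{l:basic}
Let $1\leq n<m$.
\begin{enumerate}
\item $g_n-g_{n-1}\geq\half(\|u_n\|^2+\rho_n^2)$, $g_n\leq\half d^2$, $\|b_n-z\|\leq2d$, and $\sum_{k\geq1}\rho_k^2\leq d^2$.
\item $\rho_n\leq\rho_{n-1}$ and $\|u_n\|\leq\rho_{n-1}$.
\item $\|b_m-b_n\|^2\leq(m-n)(\rho_n^2-\rho_m^2)$.
\item $\sum_{k=n+1}^m\|v_k-v_n\|^2\leq4(m-n)(\rho_n^2-\rho_m^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We have $g_1=\half\|v_1-u_1\|^2+\scal{u_1}{v_1}$. Lemma~\ref{l:dual} with $(a,b)=(a_{n+1},b_{n+1})$ gives
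\[
g_n+\half\|v_{n+1}-u_{n+1}\|^2\leq g_{n+1}-\scal{u_{n+1}}{v_{n+1}}.
\]
This proves the first inequality, so $g_n\geq0$. The choice $a=b=\bar z$ gives $g_n+\half\|b_n-\bar z\|^2\leq\half d^2$, and the rest of (i) follows.

(ii)--(iv): Lemma~\ref{l:dual} at the index $m$, with $(a,b)=(a_n,b_n)$, gives
\[
g_m+\half\|b_m-b_n\|^2\leq g_n+\sum_{k=n+1}^m\scal{u_k}{v_n}.
\]
Bounding $g_m-g_n$ from below by (i) and completing squares, we get
\begin{equation}\label{e:key}
\|b_m-b_n\|^2+\sum_{k=n+1}^m\|u_k-v_n\|^2\leq\sum_{k=n+1}^m(\rho_n^2-\rho_k^2).
\end{equation}
The case $m=n+1$ shows that $\rho_{n+1}\leq\rho_n$, while $\rho_1\leq d$ and $\|u_1\|\leq d$ by (i). Next, $p_{n+1}$ and $p_n$ are the images of $b_n+p_n$ and $a_n+p_n$ under the nonexpansive map $\operatorname{Id}-P_A$, so $\|u_{n+1}\|\leq\rho_n$. This proves (ii), and (iii) follows from \eqref{e:key}. For (iv), write $v_k-v_n=(u_k-v_n)+(b_k-b_{k-1})$ and use \eqref{e:key} together with $\|b_k-b_{k-1}\|^2\leq\rho_{k-1}^2-\rho_k^2$.
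\end{proof}

Item (iii) controls $f_n$ over short stretches of time. Item (iv) controls $f_n=g_n-\scal{p_n}{v_n}$ over longer ones, but only on average. Balancing the two produces the exponent $4/3$.

\begin{theorem}\label{t:var}{\rm\bf ($4/3$-variation)}
We have $V_{4/3}\big(\|b_n-z\|^2\big)\leq200\,d^2$.
\end{theorem}
\begin{proof}
If $d=0$, then $b_n\equiv z$. Otherwise we scale so that $d=1$. Set
\[
M_k:=(\rho_0+\cdots+\rho_{k-1})/k\qquad(k\geq1).
\]
By Lemma~\ref{l:basic}(ii), $(M_k)$ is nonincreasing, $\rho_k\leq M_k$, and $\|p_k\|\leq kM_k$. Moreover, $(kM_k)$ is nondecreasing and starts at $1$. Hardy's inequality \cite[Theorem~326]{HLP} gives $\sum_kM_k^2\leq4\sum_{k\geq0}\rho_k^2\leq8$, and summation by parts gives $\sum_kk(\rho_{k-1}^2-\rho_k^2)\leq2$. The nonnegative numbers
\[
\omega_k:=(g_k-g_{k-1})+M_k^2+k(\rho_{k-1}^2-\rho_k^2)
\]
therefore have sum at most $11$. Fix $1\leq n<m$, and put $h:=m-n$ and $\Omega:=\sum_{k=n+1}^m\omega_k$. Then $hM_m^2\leq\Omega$. We claim that
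\begin{equation}\label{e:claim}
|f_m-f_n|\leq15\,\Omega^{3/4}.
\end{equation}

\emph{Case 1: $m>2n$.} Here
\[
|\scal{p_m}{v_m}|\leq mM_m^2\leq2\Omega
\quad\text{and}\quad
|\scal{p_n}{v_n}|\leq nM_n^2\leq4nM_{2n}^2\leq4\Omega.
\]
Hence $|f_m-f_n|\leq7\Omega$, which implies \eqref{e:claim} because $\Omega\leq11$.

\emph{Case 2: $m\leq2n$.} Put $\Delta:=\rho_n^2-\rho_m^2$ and $s:=mM_m\sqrt h\geq1$. Since $m\Delta\leq2\Omega$,
\begin{equation}\label{e:sD}
(s\Delta)^2=(m\Delta)^2\,hM_m^2\leq4\Omega^3.
\end{equation}
By Lemma~\ref{l:basic}(i) and (iii),
\begin{equation}\label{e:short}
|f_m-f_k|\leq2\|b_m-b_k\|\leq2\sqrt{(m-k)\Delta}\qquad(n\leq k\leq m).
\end{equation}
If $s\geq h$, this gives $|f_m-f_n|\leq2\sqrt{s\Delta}$. Suppose that $s<h$. By Lemma~\ref{l:basic}(iv), one of the last $\lceil s\rceil$ indices $k\in\{n+1,\ldots,m\}$ satisfies $\|v_k-v_n\|^2\leq4h\Delta/s$. For this $k$, \eqref{e:short} gives $|f_m-f_k|\leq2\sqrt{s\Delta}$. Furthermore,
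\[
f_k-f_n=(g_k-g_n)-\scal{p_k-p_n}{v_n}-\scal{p_k}{v_k-v_n}.
\]
In absolute value, the three terms are at most
\[
\Omega,\qquad h\rho_n^2\leq4hM_m^2\leq4\Omega,\qquad 2mM_m\sqrt{h\Delta/s}=2\sqrt{s\Delta},
\]
respectively. Whether or not $s<h$, we conclude from \eqref{e:sD} that
\[
|f_m-f_n|\leq5\Omega+4\sqrt{s\Delta}\leq\big(5\cdot11^{1/4}+4\sqrt2\big)\Omega^{3/4}\leq15\,\Omega^{3/4}.
\]

This proves \eqref{e:claim}. Raising it to the power $4/3$ and summing over consecutive intervals yields $V_{4/3}(f_n)\leq15\cdot11^{3/4}<100$.
\end{proof}

\section{Line and convex set: set up and construction}\label{s:aux}

Let $A$ be affine. Then each $p_n$ is orthogonal to $A-A$, so $a_{n+1}=P_Ab_n$. Replacing $z$ by $P_Az$ changes neither $(a_n)$, $(b_n)$, nor $\bar z$. After a translation we may thus assume that
\begin{equation}\label{e:coord}
\boxed{X=H\times Y,\qquad A=H\times\{0\},\qquad z=0,}
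\end{equation}
where $H$ and $Y$ are Hilbert spaces. For a line, $H=\RR$.

\begin{lemma}\label{l:affine}
Assume \eqref{e:coord}. Write $b_n=(x_n,r_n)$ and $\lambda_n:=r_1+\cdots+r_n$, with $\lambda_0:=0$. Then $a_{n+1}=(x_n,0)$ and $b_n=P_B(0,-\lambda_{n-1})$. Consequently, $(b_n)_{n\geq1}$ is the only sequence $(x_n,r_n)$ in $B$ such that
\begin{equation}\label{e:VI}
(\forall n\geq1)(\forall(x,r)\in B)\quad\scal{x_n}{x-x_n}+\scal{\lambda_n}{r-r_n}\geq0.
\end{equation}
Moreover, $\scal{r_{n+1}}{r_n-r_{n+1}}\geq0$, and hence $\|r_{n+1}\|\leq\|r_n\|$.
\end{lemma}
\begin{proof}
We have $a_1+q_0=0$ and $(a_{n+1}+q_n)-(a_n+q_{n-1})=a_{n+1}-b_n=(0,-r_n)$. This gives the formula for $b_n$, and \eqref{e:VI} is the variational characterization of that projection. For the last assertion, add \eqref{e:VI} at $n$, tested with $b_{n+1}$, to \eqref{e:VI} at $n+1$, tested with $b_n$.
\end{proof}

For the rest of this section, $H=\RR$ and $Y=\RR^2$. We prescribe the iterates, let $B$ be their closed convex hull, and check \eqref{e:VI}. This strategy is familiar from convex interpolation \cite{THG}. Our vectors $r_n$ will shrink slowly while their direction wobbles quickly. When $\lambda_n$ points in a different direction, the wobble drives $x_n$ back and forth.

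The construction depends on a sequence $(N_i)_{i\geq0}$ with
\begin{equation}\label{e:N}
\boxed{N_0=1,\qquad N_{i+1}\in\{N_i,2N_i\},\qquad U:=\textstyle\sum_i1/N_i<\infty.}
\end{equation}
Set
\[
\beta:=\tfrac1{40},\qquad T_i:=8^i,\qquad R_i:=(T_iN_i)^{-1/2},\qquad \theta_i:=\beta N_i^{-1/2},\qquad \ell_i:=T_i/N_i.
\]
Each $\ell_i$ is an integer, and $\ell_i\geq4^i$. \emph{Block $i$} consists of the integers $k$ with $T_i\leq k<T_{i+1}$. When $i$ is understood, we write $N,T,R,\theta,\ell$.

Define continuous piecewise affine functions $k\mapsto\sigma_k$ and $k\mapsto\varphi_k$ on $[1,\infty[$ as follows. On $[T,8T]$, the function $\sigma$ decreases affinely from $R_i$ to $R_{i+1}$. The function $\varphi$
\begin{itemize}
\item vanishes on $[T,2T]$ and rises affinely to $\beta$ on $[2T,3T]$;
\item is affine between the \emph{turning points} $3T+j\ell$, $0\leq j\leq2N$, where it equals $\beta$ for even $j$ and $\beta-\theta$ for odd $j$;
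\item falls affinely to $0$ on $[5T,6T]$ and vanishes on $[6T,8T]$.
\end{itemize}
The $N$ intervals between consecutive turning points on which $\varphi$ decreases are the \emph{descents} of the block. For $k$ in block $i$, let $\nu_k:=\ell_i$ if $k$ is a turning point, and $\nu_k:=1$ otherwise. Finally, put
\begin{gather}
y_k:=\sigma_k(\cos\varphi_k,\sin\varphi_k),\qquad\mu_k:=\sum_{j=1}^k\nu_jy_j,\notag\\
\psi_1:=10^8U,\qquad\psi_{k+1}:=\psi_k+\scal{\mu_k+\half y_{k+1}}{y_k-y_{k+1}}.\label{e:psi}
\end{gather}

\begin{lemma}\label{l:size}
Let $k$ lie in block $i$. Then
\begin{enumerate}
\item $R/4\leq\sigma_{k+1}\leq\sigma_k\leq R$ and $R/(11T)\leq\sigma_k-\sigma_{k+1}\leq R/(9T)$;
\item the sum of $\nu_j$ over the block is at most $10T$, and $\sum_{j\leq k}\nu_j\sigma_j+\half\sigma_{k+1}\leq21TR$;
\item $|\psi_{k+1}-\psi_k|\leq3/(T\sqrt N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We have $R_{i+1}/R_i\in\{1/4,1/\sqrt8\}$ and $\sigma_k-\sigma_{k+1}=(R_i-R_{i+1})/(7T)$.

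(ii): The first sum is at most $7T+(2N+1)\ell\leq10T$. Since $T_{h+1}R_{h+1}\geq2T_hR_h$, we also have $\sum_{h\leq i}10T_hR_h\leq20TR$.

(iii): Since $|\varphi_k-\varphi_{k+1}|\leq\beta\sqrt N/T$, we have
\[
\|y_k-y_{k+1}\|\leq\frac R{9T}+\frac{R\beta\sqrt N}T\leq\frac{R\sqrt N}{7T}.
\]
By (ii), $|\psi_{k+1}-\psi_k|\leq3R^2\sqrt N=3/(T\sqrt N)$.
\end{proof}

\begin{lemma}\label{l:angle}
For integers $1\leq j\leq k$,
\begin{equation}\label{e:angle}
1-\frac{\sigma_k}{\sigma_j}\geq\frac{k-j}{11k}
\qquad\text{and}\qquad
\scal{y_j}{y_k}\geq\tfrac14\sigma_k(3\sigma_j+\sigma_k).
\end{equation}
In particular, $\scal{y_j}{y_k}$, $\scal{y_j}{y_j-y_k}$, and $\scal{y_k}{y_j-y_k}$ are nonnegative.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:size}(i), $\sigma_{l+1}/\sigma_l\leq1-1/(11l)\leq(l/(l+1))^{1/11}$ for every $l$. Hence $\sigma_k/\sigma_j\leq(j/k)^{1/11}\leq1-(k-j)/(11k)$, by concavity.

Next we show that
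\begin{equation}\label{e:holder}
(\varphi_j-\varphi_k)^2\leq\frac{k-j}{22k}.
\end{equation}
If $k\geq2j$, this follows from $0\leq\varphi\leq\beta$. Suppose that $k<2j$ and $\varphi_j\neq\varphi_k$. Then $[j,k]$ meets exactly one of the intervals $]2T_i,6T_i[$, and $k<12T$ for this $i$. On $[j,k]$, the function $\varphi$ is the difference of a trapezoid of height $\beta$ and slopes at most $\beta/T$, and a sawtooth of height $\theta$ and slopes at most $\theta N/T$. With $t:=(k-j)/T$ we obtain
\[
|\varphi_j-\varphi_k|\leq\beta\min\{1,t\}+\theta\min\{1,Nt\}\leq2\beta\sqrt t.
\]
Thus $(\varphi_j-\varphi_k)^2\leq48\beta^2(k-j)/k$, which implies \eqref{e:holder}.

It follows that $\cos(\varphi_j-\varphi_k)\geq1-(k-j)/(44k)\geq\tfrac14(3+\sigma_k/\sigma_j)$. This is the second inequality in \eqref{e:angle}. The last assertion holds because $\sigma_k^2\leq\scal{y_j}{y_k}\leq\sigma_j^2$.
\end{proof}

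For integers $1\leq k<m$, define
\[
F_{k,m}:=\sum_{j=k+1}^m\scal{y_j}{\tfrac{y_{j-1}+y_j}2-y_m},\qquad
G_{k,m}:=\sum_{j=k+1}^m\scal{y_j}{y_k-\tfrac{y_{j-1}+y_j}2}.
\]

\begin{lemma}\label{l:gap}
Let $1\leq k<m$. Then
\begin{align}
\psi_m-\psi_k+\scal{\mu_k}{y_m-y_k}&=F_{k,m}+\sum_{j=k+1}^m(\nu_j-1)\scal{y_j}{y_j-y_m},\label{e:F}\\
\psi_k-\psi_m+\scal{\mu_m}{y_k-y_m}&=G_{k,m}+\sum_{j=k+1}^m(\nu_j-1)\scal{y_j}{y_k-y_j},\label{e:G}
\end{align}
and
\begin{equation}\label{e:gap}
(\psi_m-\psi_k)^2\leq10^8\,U\min\{F_{k,m},G_{k,m}\}.
\end{equation}
Moreover, $(\psi_k)$ converges and $|\psi_k-\psi_1|\leq72U$.
\end{lemma}
\begin{proof}
Summing \eqref{e:psi} by parts gives
\begin{equation}\label{e:parts}
\psi_m-\psi_k=\scal{\mu_k}{y_k-y_m}+\sum_{j=k+1}^m\Big(\nu_j\scal{y_j}{y_j-y_m}+\half\scal{y_j}{y_{j-1}-y_j}\Big),
\end{equation}
which is \eqref{e:F}. The left sides of \eqref{e:F} and \eqref{e:G} add up to $\scal{\mu_m-\mu_k}{y_k-y_m}$, and so do the right sides. This proves \eqref{e:G}.

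Let $k$ lie in block $i$ and $m$ in block $i'$, and put $S:=\sum_{h=i}^{i'}1/N_h\leq U$. By \eqref{e:parts} and Lemma~\ref{l:size},
\begin{equation}\label{e:S}
|\psi_m-\psi_k|\leq2\|\mu_k\|\sigma_k+3\sum_{j=k}^m\nu_j\sigma_j^2\leq42/N_i+30S\leq72S.
\end{equation}
Hence $(\psi_k)$ is a Cauchy sequence that stays within $72U$ of $\psi_1$.

By the second inequality in \eqref{e:angle} and Cauchy--Schwarz, the $j$th terms of $F_{k,m}$ and $G_{k,m}$ are at least
\begin{align*}
\sigma_j\Big(\frac{3\sigma_{j-1}+5\sigma_j}8-\sigma_m\Big)&\geq\tfrac14\sigma_j(\sigma_{j-1}-\sigma_m),\\
\sigma_j\Big(\frac{3\sigma_k+\sigma_j}4-\frac{\sigma_{j-1}+\sigma_j}2\Big)&\geq\tfrac14\sigma_j(\sigma_k-\sigma_j),
\end{align*}
respectively. The first inequality in \eqref{e:angle} now gives
\begin{equation}\label{e:lower}
F_{k,m}\geq\frac1{44}\sum_{j=k+1}^m\sigma_j^2\,\frac{m-j+1}m,\qquad
G_{k,m}\geq\frac1{44}\sum_{j=k+1}^m\sigma_j^2\,\frac{j-k}j.
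\end{equation}

\emph{Case 1: $i'\leq i+1$.} In \eqref{e:lower} we have $j\leq m<64T_i$ and $\sigma_j\geq R_i/16$. Thus
\[
\min\{F_{k,m},G_{k,m}\}\geq\frac{(m-k)^2}{44\cdot256\cdot128\,T_i^2N_i}.
\]
Lemma~\ref{l:size}(iii) gives $(\psi_m-\psi_k)^2\leq9(m-k)^2/(T_i^2N_i)$. Since $U\geq1$, \eqref{e:gap} follows.

\emph{Case 2: $i'\geq i+2$.} In \eqref{e:lower}, keep only the indices with $2T_h<j\leq3T_h$ for some $i<h<i'$. For these, both fractions are at least $\half$, and $\sigma_j\geq R_h/4$. Since $1/N_i\leq2/N_{i+1}$ and $1/N_{i'}\leq1/N_{i'-1}$,
\[
\min\{F_{k,m},G_{k,m}\}\geq\frac1{1408}\sum_{i<h<i'}\frac1{N_h}\geq\frac S{5632}.
\]
By \eqref{e:S}, $(\psi_m-\psi_k)^2\leq72^2US$, and \eqref{e:gap} follows again.
\end{proof}

We may now define
\begin{equation}\label{e:B}
\boxed{\xi_k:=\sqrt{2\psi_k},\qquad w_k:=(\xi_k,y_k)\in\RR^3,\qquad B:=\overline{\operatorname{conv}}\{w_k\mid k\geq1\}.}
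\end{equation}
By Lemma~\ref{l:gap}, $(\xi_k)$ has a limit $\xi_\infty$, and
\begin{equation}\label{e:xi}
10^4\sqrt U\leq\xi_k\leq2\cdot10^4\sqrt U.
\end{equation}
The set $B$ is compact and contains $\lim_kw_k=(\xi_\infty,0)\in A$.

\begin{lemma}\label{l:orbit}
For the set \eqref{e:B}, the sequence $(b_n)_{n\geq1}$ consists of $\nu_1$ copies of $w_1$, then $\nu_2$ copies of $w_2$, and so on. Moreover, $\bar z=(\xi_\infty,0)$, and $\xi_k\leq\xi_\infty$ for all $k$.
\end{lemma}
\begin{proof}
We verify \eqref{e:VI} for the stated sequence. It is enough to test with the points $w_m$. At a copy of $w_k$, the partial sum $\lambda_n$ equals $\mu_k-sy_k$ for some $0\leq s\leq\nu_k-1$. So we must show that, for $m\neq k$,
\begin{equation}\label{e:need}
\psi_m-\psi_k+\scal{\mu_k-sy_k}{y_m-y_k}\geq\half(\xi_m-\xi_k)^2.
\end{equation}
We use the signs from Lemma~\ref{l:angle}. If $m>k$, then by \eqref{e:F} the left side is at least
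\[
F_{k,m}+s\scal{y_k}{y_k-y_m}\geq F_{k,m}.
\]
If $m<k$, then by \eqref{e:G}, with $k$ and $m$ exchanged, it is at least
\[
G_{m,k}+(\nu_k-1-s)\scal{y_k}{y_m-y_k}\geq G_{m,k}.
\]
By \eqref{e:xi}, $(\xi_m-\xi_k)^2\leq(\psi_m-\psi_k)^2/(10^8U)$. Hence \eqref{e:gap} implies \eqref{e:need}.

Fact~\ref{f:BD} now identifies $\bar z$. Finally, \eqref{e:F} gives $\psi_m-\psi_k\geq\scal{\mu_k}{y_k-y_m}$ for $m>k$. The right side tends to $\scal{\mu_k}{y_k}\geq0$ as $m\to\infty$, so $\xi_\infty\geq\xi_k$.
\end{proof}

\begin{lemma}\label{l:descent}
If $N_i\geq2^{40}$, then $\xi$ decreases by at least $10^{-10}U^{-1/2}N_i^{-3/2}$ across each descent of block $i$.
\end{lemma}
\begin{proof}
Let $[k,k+1]$ lie in such a descent, and put $\alpha:=\varphi_k-\varphi_{k+1}=\beta\sqrt N/T$. For each $j\leq k+1$, the mean value theorem provides $\eta_j\in[\beta-\theta,\beta]$ with
\[
\scal{y_j}{y_k-y_{k+1}}=\sigma_j\big((\sigma_k-\sigma_{k+1})\cos(\varphi_k-\varphi_j)-\sigma_{k+1}\alpha\sin(\eta_j-\varphi_j)\big).
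\]
Since $\sin(\eta_j-\varphi_j)\geq-\theta$ and $\alpha\theta=\beta^2/T$, this is at most $\sigma_jR/(7T)$. For the $T$ indices $T\leq j<2T$, we have $\varphi_j=0$ and $\sin\eta_j\geq\sin(\beta/2)\geq\beta/3$. For them the bound improves to
\[
\frac{\sigma_jR}{7T}-\Big(\frac R4\Big)^2\frac{\alpha\beta}3.
\]
Insert these bounds in \eqref{e:psi}. By Lemma~\ref{l:size}(ii) and $\sqrt N\geq2^{20}$,
\[
\psi_{k+1}-\psi_k\leq R^2\Big(3-\frac{\sqrt N}{76800}\Big)\leq-10^{-5}R^2\sqrt N.
\]
A descent has $T/N$ steps, so $\psi$ decreases across it by at least $10^{-5}N^{-3/2}$. The claim follows from \eqref{e:xi}.
\end{proof}

\section{Line and convex set: main results}\label{s:main}

\subsection*{When there are no setbacks}

In the plane, the monotone approach found in \cite{BBHK} does not depend on $B$ being a square.

\begin{theorem}\label{t:plane}{\rm\bf (planar case)}
If $A$ is a line in $X=\RR^2$, then $\|a_n-\bar z\|$ is nonincreasing.
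\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:affine} with $H=Y=\RR$. Each $r_{n+1}$ lies between $0$ and $r_n$, so \eqref{e:VI} gives
\[
x_n(x_{n+1}-x_n)\geq\lambda_n(r_n-r_{n+1})\geq0.
\]
Once $x_n$ is nonzero, it therefore keeps its sign and $|x_n|$ does not decrease. Thus $(a_n)$ moves monotonically from $a_1=0$ to its limit $\bar z$.
\end{proof}

\begin{remark}\label{r:MAP}{\rm\bf (MAP)}
For a line $A$ in any Hilbert space, $(c_{2n-1})$ moves monotonically to $\bar z$. Indeed, on $A\cong\RR$ the map $P_AP_B$ is nondecreasing and nonexpansive, and its fixed point set is $A\cap B$. It sends each $x\in A$ into the segment $[x,\bar z]$, and $\bar z$ is its only fixed point in $[P_Az,\bar z]$.
\end{remark}

\subsection*{When Dykstra's algorithm falls back infinitely often}

\begin{theorem}\label{t:line}{\rm\bf (upper bound)}
If $A$ is a line in a Hilbert space, then $V_{4/3}(a_n)<\infty$.
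\end{theorem}
\begin{proof}
Use the coordinates \eqref{e:coord}. If $\bar z=0$, then $a_n\equiv0$, so we may assume that $x_n\to d>0$. We have $x_n^2=\|b_n\|^2-\|r_n\|^2$, and $\|r_n\|$ is nonincreasing by Lemma~\ref{l:affine}. Theorem~\ref{t:var} therefore gives $V_{4/3}(x_n^2)<\infty$. For all large $m$ and $n$ we have $|x_m-x_n|\leq|x_m^2-x_n^2|/d$, and finitely many terms do not affect finiteness of the variation.
\end{proof}

\begin{theorem}\label{t:main}{\rm\bf (characterization of setbacks)}
Let $\delta_1\geq\delta_2\geq\cdots>0$. The following are equivalent:
\begin{enumerate}
\item $\sum_k\delta_k^{4/3}<\infty$.
\item Dykstra's algorithm suffers the setbacks $(\delta_k)$ for some line $A$ in some Hilbert space, some closed convex set $B$ meeting $A$, and some starting point.
\item This happens for a line $A$ and a compact convex set $B$ in $\RR^3$, in such a way that the terms $b_{m_k-1}$ and $b_{n_k-1}$, with $m_k,n_k$ as in \eqref{e:setback}, lie in stalls whose lengths tend to infinity with $k$.
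\end{enumerate}
\end{theorem}
\begin{proof}
``(iii)$\Rightarrow$(ii)'' is trivial. ``(ii)$\Rightarrow$(i)'' follows from Theorem~\ref{t:line}, because $\delta_k\leq\|a_{n_k}-a_{m_k}\|$.

``(i)$\Rightarrow$(iii)'': Under \eqref{e:coord}, multiplying $B$ by a positive constant multiplies all iterates by that constant. It thus suffices to obtain a positive multiple of $(\delta_k)$, and we may assume that $\delta_1\leq2^{-60}$. The sets
\[
K_j:=\big\{k\ \big|\ 2^{-3(j+1)/2}<\delta_k\leq2^{-3j/2}\big\}\qquad(j\geq0)
\]
are finite, are empty for $j<40$, and split the positive integers into consecutive intervals. Let $(N_i)$ be the nondecreasing sequence that takes each value $2^j$ exactly $1+\lfloor2^{-j}|K_j|\rfloor$ times. Then
\[
U\leq2+\sum_j4^{-j}|K_j|\leq2+4\sum_k\delta_k^{4/3}<\infty,
\]
so \eqref{e:N} holds. Let $B$ be given by \eqref{e:B}.

The blocks with $N_i=2^j$ contain more than $|K_j|$ descents in total. We can therefore assign distinct descents to the indices $k$, in increasing order, so that each $k\in K_j$ receives a descent from such a block. By Lemmas~\ref{l:affine} and \ref{l:orbit}, $\|a_{n+1}-\bar z\|=\xi_\infty-\xi_l$ whenever $b_n=w_l$. By Lemma~\ref{l:descent}, this error increases across the descent assigned to $k\in K_j$ by at least
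\[
10^{-10}U^{-1/2}2^{-3j/2}\geq10^{-10}U^{-1/2}\delta_k.
\]
Both ends of a descent in block $i$ are turning points, so they give stalls of length $\ell_i\geq4^i$. Finally, $i\to\infty$ as $k\to\infty$.
\end{proof}

\begin{corollary}\label{c:sharp}{\rm\bf (the exponent is optimal)}
There are a line $A$, a compact convex set $B$ meeting it, and a point $z$ in $\RR^3$ such that
\[
V_\gamma(a_n)=V_\gamma(b_n)=V_\gamma\big(\|b_n-z\|^2\big)=\infty\qquad\text{whenever }1\leq\gamma<4/3.
\]
In particular, the analogue of Fact~\ref{f:MAP} fails for Dykstra's algorithm.
\end{corollary}
\begin{proof}
Use the construction above with $\delta_k=k^{-3/4}/\ln(k+1)$. Then $V_\gamma(a_n)=\infty$, and $V_\gamma(b_n)=\infty$ because $a_{n+1}=P_Ab_n$. Since $\sigma$ is decreasing, \eqref{e:xi} shows that the drop of $\|w_k\|^2=\xi_k^2+\sigma_k^2$ across each assigned descent is at least $2\cdot10^4\sqrt U$ times the drop of $\xi_k$. This gives the third assertion.
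\end{proof}

\subsection*{When only finitely many steps are taken}

\begin{corollary}\label{c:length}{\rm\bf (worst-case length)}
For any intersecting closed convex sets $A,B$ and every $n\geq1$,
\[
\sum_{k=1}^n\|b_{k+1}-b_k\|\leq d\sqrt{1+\ln n}.
\]
Conversely, there is an absolute constant $\kappa>0$ such that, for every sufficiently large $n$, some line and some polytope in $\RR^3$ make this sum at least $\kappa d\sqrt{\ln n}$, with $d>0$.
\end{corollary}
\begin{proof}
By Lemma~\ref{l:basic}, $\sum_kk\|b_{k+1}-b_k\|^2\leq\sum_kk(\rho_k^2-\rho_{k+1}^2)\leq d^2$. Cauchy--Schwarz gives the upper bound.

For the lower bound, let $J$ be maximal with $8^{2^{J+1}}\leq n$. Then $\ln n<2^{J+2}\ln8$, and $J\geq40$ for large $n$. Let $(N_i)$ take the value $2^J$ exactly $2^J$ times and every other power of two once. Then $U\leq3$, so $0<d\leq2\cdot10^4\sqrt3$. By Lemma~\ref{l:size}(ii), the blocks with $N_i=2^J$ are completed within $2\cdot8^{J+2^J}\leq n$ steps. They contain $4^J$ descents, which contribute a length of at least $10^{-10}2^{J/2}/\sqrt3$ by Lemma~\ref{l:descent}. Finally, replacing $B$ by its subset $\operatorname{conv}\{b_1,\ldots,b_{n+1},\bar z\}$ changes neither these iterates nor $\bar z$.
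\end{proof}

\section{Conclusion}\label{s:conc}

Theorem~\ref{t:var} concerns the distance to $z$ and holds for all pairs of sets. To pass to the distance to $\bar z$, we used that $A$ is a line. The following example, similar in spirit to the Tikhonov paths of \cite{BP}, shows that this hypothesis is needed.

\begin{example}\label{ex:plane}{\rm\bf (a plane in place of the line)}
If $\delta_k>0$ and $\sum_k\delta_k^2<\infty$, then Dykstra's algorithm suffers the setbacks $(\delta_k)$ for some plane $A$ and some compact convex set $B$ in $\RR^3$.
\end{example}
\begin{proof}
Use \eqref{e:coord} with $H=\RR^2$ and $Y=\RR$. Put $\varepsilon_k:=\sum_{l\geq k}\delta_l^2$. By scaling, we may assume that $\varepsilon_1\leq1$. Define
\[
s_{2k-1}:=\varepsilon_k,\quad s_{2k}:=\varepsilon_k+\delta_k,\qquad
W_{2k-1}:=\varepsilon_k,\quad W_{2k}:=\varepsilon_k-\half\delta_k^2.
\]
Then $W_j$ decreases strictly to $0$. Let $j<l$ and $D:=W_j-W_l\leq1$. The difference $s_j-s_l$ consists of a difference of two $\varepsilon$'s and at most two terms $\pm\delta$, each of square at most $2D$. Hence $(s_j-s_l)^2\leq18D$. Put
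\[
h_j:=\big(10^6-40W_j-s_j^2\big)^{1/2}\qquad\text{and}\qquad\zeta_j:=(s_j,h_j).
\]
Since $0\leq s_j\leq2$ and $h_j\geq999$, we get $|h_j-h_l|\leq\sqrt D/10$, and so $\|\zeta_j-\zeta_l\|^2\leq20D$. As $\half\|\zeta_l\|^2-\half\|\zeta_j\|^2=20D$, it follows that
\begin{equation}\label{e:zeta}
\scal{\zeta_j}{\zeta_l-\zeta_j}\geq10D\qquad\text{and}\qquad\scal{\zeta_l}{\zeta_j-\zeta_l}\geq-30.
\end{equation}

Let $\tau_0:=1$. Choose $0<\tau_j\leq\tau_{j-1}/2$ recursively with $(60/\tau_{j-1}+2)\tau_j\leq10(W_j-W_{j+1})$. Let $B$ be the closed convex hull of the points $(\zeta_j,\tau_j)$, $j\geq1$; it contains their limit $(0,10^3,0)\in A$. If $\lambda\in I_j:=[60/\tau_{j-1},60/\tau_{j-1}+1]$, then \eqref{e:zeta} gives
\[
(\forall l\geq1)\quad\scal{\zeta_j}{\zeta_l-\zeta_j}+(\lambda+\tau_j)(\tau_l-\tau_j)\geq0,
\]
that is, $P_B(0,-\lambda)=(\zeta_j,\tau_j)$. By monotonicity of $P_B$, the last coordinate of $P_B(0,-\lambda)$ is nonincreasing in $\lambda$. As long as $\lambda_n$ is to the left of $I_j$, it thus advances by steps in $[\tau_j,\half]$. Hence $(\lambda_n)$ visits each $I_j$ in turn, $(a_n)$ visits each $(\zeta_j,0)$ in turn, and $\bar z=(0,10^3,0)$.

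Let $e:=\zeta_{2k-1}-(0,10^3)$ and $e':=\zeta_{2k}-(0,10^3)$. We have $|h_{2k-1}-10^3|\leq\varepsilon_k/10$ and $|h_{2k}-h_{2k-1}|\leq\delta_k/10$. Therefore
\[
\|e'\|-\|e\|\geq\scal{e}{e'-e}/\|e\|\geq\delta_k/2.
\]
Replacing $B$ by $2B$ finishes the proof.
\end{proof}

Our examples use sets built for the purpose, so they do not address the question about boxes raised in \cite{BBHK}. We have made no attempt to optimize constants. We close with three questions.
\begin{itemize}
\item Which sequences of setbacks occur for a line if they are not required to be nonincreasing? The condition $\sum_k\delta_k^{4/3}<\infty$ remains necessary by Theorem~\ref{t:line}.
\item What is the best constant in Theorem~\ref{t:var}?
\item Does Theorem~\ref{t:var} extend, with the same exponent, to the cyclic algorithm for three or more sets?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BBHK} H.H. Bauschke, R.S. Burachik, D.B. Herman, and C.Y. Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections, \emph{Optimization Letters} 14 (2020), 1975--1987.

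\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BT} H.H. Bauschke and Tran Thanh Tung, The G\"unt\"urk--Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002.

\bibitem{BoDa} A. B\"ohm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

\bibitem{BD} J.P. Boyle and R.L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in \emph{Advances in Order Restricted Statistical Inference}, Springer, 1986, 28--47.

\bibitem{DH} F. Deutsch and H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, \emph{Numerical Functional Analysis and Optimization} 15 (1994), 537--565.

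\bibitem{GM} N. Gaffke and R. Mathar, A cyclic projection algorithm via duality, \emph{Metrika} 36 (1989), 29--54.

\bibitem{HLP} G.H. Hardy, J.E. Littlewood, and G. P\'olya, \emph{Inequalities}, second edition, Cambridge University Press, 1952.

\bibitem{Pinto} P. Pinto, On the finitary content of Dykstra's cyclic projections algorithm, arXiv:2306.09791.

\bibitem{THG} A.B. Taylor, J.M. Hendrickx, and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Mathematical Programming} 161 (2017), 307--345.

\bibitem{VK} C. Vestini and I. Kempf, Fast-forwarding stalling in Dykstra's algorithm, arXiv:2511.18132.

\bibitem{WP} X. Wang and T.K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026.

\end{thebibliography}
\end{document}
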